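\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newtheorem{hypothesis}[thm]{Hypothesis}
\numberwithin{equation}{section}
\newcommand{\cB}{\mathcal B}\newcommand{\cC}{\mathcal C}
\newcommand{\cI}{\mathcal I}\newcommand{\cK}{\mathcal K}
\newcommand{\cP}{\mathcal P}\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}\newcommand{\cT}{\mathcal T}
\newcommand{\cV}{\mathcal V}
\newcommand{\sG}{\mathsf G}\newcommand{\sH}{\mathsf H}
\newcommand{\sJ}{\mathsf J}\newcommand{\sK}{\mathsf K}
\newcommand{\sS}{\mathsf S}\newcommand{\sW}{\mathsf W}
\newcommand{\bA}{\mathbf A}\newcommand{\bB}{\mathbf B}
\newcommand{\bE}{\mathbf E}\newcommand{\bG}{\mathbf G}
\newcommand{\bI}{\mathbf I}\newcommand{\bK}{\mathbf K}
\newcommand{\fF}{\mathfrak F}
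\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title[High-order numerical Fredholm determinants]
{High-order numerical Fredholm determinants for kernels with a jump or a kink on the diagonal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the computation of Fredholm determinants for matrix-valued kernels that are smooth on either side of the diagonal but not across it. For Birman--Schwinger kernels with a kink, the error estimate of Gallo, Zweck and Latushkin is of first order. We change the diagonal blocks of the quadrature matrix and divide its determinant by that of a discretized Volterra operator. Suppose that the kernel has $r$ derivatives on each side of the diagonal, dominated by a product of square-integrable weights, and that the panels satisfy an explicit smallness condition. Then every composite interpolatory rule with positive weights and order at least $r$ gives a quadrature error of order $r$. If the weights decay exponentially on the real line, a suitable rule with $N$ nodes has total error $O(N^{-r})$, and $O(e^{-c\sqrt N})$ if both sides are uniformly analytic. Apart from the constants, these are the best worst-case rates for deterministic methods that use $O(N^2)$ kernel values. We also double the exponent in the known domain truncation estimate.
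\end{abstract}

\maketitle

\section{Introduction}

The Fredholm determinant of an integral operator $\cK$ is usually computed by sampling the kernel at the nodes of a quadrature rule and taking the determinant of the resulting matrix. This construction goes back to Hilbert. Bornemann~\cite{Bornemann} proved that for smooth kernels on a finite interval it inherits the convergence rate of the quadrature rule. Gallo, Zweck and Latushkin~\cite{GZL} treated matrix-valued kernels on the real line, for both the regular and the 2-modified determinant. They showed that truncating a kernel bounded by $Ce^{-a(|x|+|y|)}$ to $[-L,L]$ causes an error $O(e^{-aL})$ \cite[Theorem~5.1]{GZL}. They also showed that the adaptive composite Simpson rule with largest panel length $h$ has error $O(h^r)$, $1\le r\le4$, if the kernel is of class $C^{r-1,1}$ on the whole square $[-L,L]^2$ \cite[Theorem~6.3]{GZL}. The constant in the second estimate grows like $e^{cL^2}$.

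The application in \cite{GZL} and its sequel \cite{GZL2} is to Birman--Schwinger operators, whose determinants locate the eigenvalues of linearized wave equations \cite{GLM}. Their kernels are built from Green's functions, so they have a kink or a jump on the diagonal however smooth the wave is. With a kink the quadrature estimate of \cite{GZL} applies only for $r=1$, and with a jump it does not apply.

This loss of accuracy has been met before. Bornemann~\cite{Bornemann} obtained the rate $O(N^{-2})$ for the $N$-point Gauss and Clenshaw--Curtis rules applied to the Green's kernel of $-d^2/dx^2$. Kang, Koltracht and Rawitscher~\cite{KKR} solved integral equations with such kernels to high accuracy by integrating the two sides of the kernel separately. Karambal~\cite{Karambal} took the determinant of their matrix. For a kernel with a kink he still observed an error of order $N^{-2}$ away from the zeros of the determinant. For logarithmically singular kernels, Zhao and Barnett~\cite{ZB} proved exponential convergence at the zeros. For semi-separable kernels the determinant can be reduced to a system of differential equations by factoring out a Volterra operator; see Gohberg, Goldberg and Krupnik~\cite[Chapter~XIII]{GGK} and Gesztesy and Makarov~\cite{GM}.

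In this paper we show that a jump or a kink on the diagonal need not reduce the order of convergence, whether or not the kernel is semi-separable. We approximate $\det_p(\cI+z\cK)$, $p=1,2$, by
\[
\frac{\det_p(\bI+z\bA)}{\det_p(\bI+z\bB)}.
\]
Here $\bA$ is a composite matrix of the type introduced in \cite{KKR}, and $\bB$ is a block diagonal matrix that discretizes the Volterra part of the kernel. A Volterra operator has 2-modified determinant one, but its discretization does not, and the denominator removes this spurious factor. We have not found this normalization in the literature.

Our main result, Theorem~\ref{thm:main}, is an explicit error bound for the quotient. It assumes that the kernel has $r$ derivatives on each side of the diagonal, bounded by multiples of $\omega(x)\omega(y)$ with $\omega\in L^2$, and that the panels are small in terms of $z$ and these bounds. For any interpolatory rule with positive weights and order at least $r$, the quadrature error is then of order $r$, also on nonuniform meshes. The constant depends on the mass of $\omega^2$ and not on the length of the interval. For the Birman--Schwinger kernel of \cite{GZL}, the proved order with Simpson's nodes thus rises from one to four, and Gauss rules give every order.

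For exponentially decaying $\omega$ we deduce that $N$ nodes suffice for a total error $O(N^{-r})$ on the real line, and $O(e^{-c\sqrt N})$ if both sides of the kernel are uniformly analytic. For each $z\neq0$ we prove lower bounds of the same form for all deterministic methods that use $O(N^2)$ kernel values. We also improve the truncation error to $O(e^{-2aL})$, which is sharp. Finally, for a kernel with a kink and uniform meshes of a compact interval, we compute the $h^2$ term in the error of the uncorrected rule. This term is nonzero in general, so some correction is necessary. The fourth-order convergence observed in \cite{GZL} is explained by the two null vectors of the operator at the point where the error was measured.

In section~\ref{sec:HS} we prove an identity that compares two determinants. Section~\ref{sec:kernels} describes the kernels, and section~\ref{sec:rules} defines the method. Sections~\ref{sec:trunc} and~\ref{sec:quad} contain the truncation and quadrature estimates, and section~\ref{sec:opt} the optimal rates. We analyze the uncorrected rule in section~\ref{sec:plain} and return to Birman--Schwinger operators in section~\ref{sec:BS}. All estimates refer to exact arithmetic. We write $|\cdot|$ for the Frobenius norm of a $k\times k$ matrix.

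\section{Hilbert--Schmidt operators and Fredholm determinants}\label{sec:HS}

Let $\sH$ be a separable Hilbert space and $\cB_2(\sH)$ the space of Hilbert--Schmidt operators, with norm $\|\cdot\|_2$. If $\cT\in\cB_2(\sH)$ has eigenvalues $\lambda_\ell$, then
\[
{\det}_2(\cI+\cT)=\prod_\ell(1+\lambda_\ell)e^{-\lambda_\ell}.
\]
For trace class $\cT$ this equals $e^{-\Tr\cT}\det_1(\cI+\cT)$. We use the following classical facts; see \cite[Section~XI.6]{DS}, \cite{GGK} and \cite[Chapter~9]{Simon}. The last one is Carleman's inequality.

\begin{prop}\label{prop:det2}
Let $\cT,\cT'\in\cB_2(\sH)$.
\begin{enumerate}
\item The function $t\mapsto\det_2(\cI+\cT+t\cT')$ is entire, and $\det_2(\cI+\cT)=1+O(\|\cT\|_2^2)$ as $\|\cT\|_2\to0$.
\item $\det_2((\cI+\cT)(\cI+\cT'))=\det_2(\cI+\cT)\det_2(\cI+\cT')e^{-\Tr(\cT\cT')}$.
\item $|\det_2(\cI+\cT)|\le e^{\|\cT\|_2^2/2}$.
\item If $\cI+\cT$ is invertible, then $\|\det_2(\cI+\cT)(\cI+\cT)^{-1}\|\le e^{(1+\|\cT\|_2^2)/2}$.
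\end{enumerate}
\end{prop}

Both of our error estimates rest on the next lemma. In its conclusion the unknown operator $\cC$ stands between two copies of $\cS$. The product $\cS\cC\cS$ therefore inherits the decay and smoothness of the kernel of $\cS$.

\begin{lem}\label{lem:compare}
Let $\cP_0,\cP_1$ be orthogonal projections and let $\cS,\cV\in\cB_2(\sH)$. Suppose that $\|\cV\|<1$ and that $\cV$ commutes with $\cP_0$ and $\cP_1$. Put $\cR=(\cI+\cV)^{-1}$ and
\begin{gather*}
\delta_i=\frac{\det_2(\cI+\cP_i(\cS+\cV)\cP_i)}{\det_2(\cI+\cP_i\cV)},\\
\Theta=\max_{i=0,1}\exp\Bigl(|\Tr(\cP_i(\cR-\cI)\cS)|+\tfrac12\|\cP_i\cR\cS\|_2^2\Bigr).
\end{gather*}
Then there are a number $\phi$ and a bounded operator $\cC$, with $|\phi|\le\Theta$ and $\|\cC\|\le\sqrt e\,\|\cR\|\Theta$, such that
\begin{equation}\label{eq:compare}
\delta_1-\delta_0=\Tr\bigl[(\cP_1-\cP_0)\bigl(\phi(\cR-\cI)\cS-\cR\cS\cC\cS\bigr)\bigr].
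\end{equation}
\end{lem}

\begin{proof}
Let $\cP_t=(1-t)\cP_0+t\cP_1$ and
\[
\cT_t=\cP_t\cR\cS,\qquad g(t)=\Tr(\cP_t(\cR-\cI)\cS),\qquad F(t)=e^{g(t)}{\det}_2(\cI+\cT_t).
\]
For $i=0,1$ we have $(\cI+\cP_i\cV)(\cI+\cT_i)=\cI+\cP_i(\cS+\cV)$. Also $\Tr(\cP_i\cV\cT_i)=-g(i)$, because $\cV\cR=\cI-\cR$. The operators $\cP_i(\cS+\cV)$ and $\cP_i(\cS+\cV)\cP_i$ have the same nonzero eigenvalues, with multiplicity. Hence $F(i)=\delta_i$ by Proposition~\ref{prop:det2}(2).

The function $F$ is entire. If it vanishes identically, take $\phi=0$ and $\cC=0$. Otherwise $\cI+\cT_t$ is invertible for all but finitely many $t\in[0,1]$. At such $t$, parts (1) and (2) of Proposition~\ref{prop:det2} give
\[
F'(t)=F(t)g'(t)-F(t)\Tr\bigl[(\cP_1-\cP_0)\cR\cS(\cI+\cT_t)^{-1}\cT_t\bigr].
\]
Integration over $[0,1]$ yields \eqref{eq:compare} with
\[
\phi=\int_0^1F(t)\,dt,\qquad \cC=\int_0^1F(t)(\cI+\cT_t)^{-1}\cP_t\cR\,dt.
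\]
The bounds follow from parts (3) and (4), since $|g(t)|+\frac12\|\cT_t\|_2^2$ is convex in $t$.
\end{proof}

\section{Integral operators with two smooth branches}\label{sec:kernels}

Let $X\subset\mathbb R$ be a closed interval, bounded or not, and let $\cK$ be the operator on $L^2(X,\mathbb C^k)$ with kernel $\sK$. Put $\Delta_\pm=\{(x,y)\in X^2:\pm(x-y)\ge0\}$. For a matrix-valued function $F$ of two variables, $\|D^jF\|$ is the supremum of $|D^jF[v_1,\dots,v_j]|$ over $v_i\in[-1,1]^2$. As usual, $C^{r-1,1}$ consists of the functions whose derivatives of order $r-1$ are Lipschitz. Bounds on their derivatives of order $r$ are meant almost everywhere.

\begin{hypothesis}\label{hyp:branches}
There are an integer $r\ge1$, a number $\rho>0$, a continuous nonnegative function $\omega\in L^2(X)$, and \emph{branches} $\sK^\pm\in C^{r-1,1}_{\rm loc}(\Delta_\pm,\mathbb C^{k\times k})$, such that $\sK=\sK^\pm$ for $\pm(x-y)>0$ and
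\[
\|D^j\sK^\pm(x,y)\|\le j!\,\rho^{-j}\omega(x)\omega(y),\qquad (x,y)\in\Delta_\pm,\quad 0\le j\le r.
\]
\end{hypothesis}

No relation between the two branches is assumed. The operator $\cK$ is Hilbert--Schmidt, and we set
\[
d_2(z)={\det}_2(\cI+z\cK),\qquad d_1(z)=e^{z\tau}d_2(z),\qquad \tau=\int_X\Tr\sK^-(x,x)\,dx.
\]
If $\sK$ is continuous and $\cK$ is trace class, then $\tau=\Tr\cK$ \cite[Theorem~3.5]{GZL}, so $d_1$ is the regular Fredholm determinant.

A \emph{mesh} is a set of points $y_0<\dots<y_M$ in $X$. Its panels are $I_m=[y_{m-1},y_m]$, of length $h_m$. We put
\[
\omega_m=\max_{I_m}\omega,\qquad \Omega_{\rm out}=\int_{X\setminus[y_0,y_M]}\omega^2\,dx,\qquad \Omega=\Omega_{\rm out}+\sum_{m=1}^Mh_m\omega_m^2.
\]
The method uses both branches on the whole of each diagonal square $I_m^2$.

\begin{hypothesis}\label{hyp:cont}
For each $m$, both branches have been continued to functions $\sK^\pm\in C^{r-1,1}(I_m^2)$ with $\|D^j\sK^\pm\|\le j!\,\rho^{-j}\omega_m^2$ for $0\le j\le r$.
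\end{hypothesis}

We write $\sJ=\sK^+-\sK^-$ on these squares. For a Green's kernel, the formulae for the branches usually supply a continuation. In general one can be computed from values of the branches on $\Delta_\pm$ by the reflection of Hestenes~\cite{Hestenes}. The next lemma does this with a loss that is independent of $r$.

\begin{lem}\label{lem:reflect}
Assume Hypothesis~\ref{hyp:branches}, and let $h_m\le\rho/6$ for all $m$. For $0\le\ell\le r$ let $\lambda_\ell=\frac12(1+\cos\frac{\ell\pi}r)$ and $c_\ell=\prod_{i\ne\ell}\frac{-1-\lambda_i}{\lambda_\ell-\lambda_i}$, and define
\[
\sK^\pm(u\mp v,u\pm v)=\sum_{\ell=0}^rc_\ell\,\sK^\pm(u\pm\lambda_\ell v,u\mp\lambda_\ell v),\qquad v>0.
\]
Then Hypotheses~\ref{hyp:branches} and~\ref{hyp:cont} hold with $(\rho,\omega)$ replaced by $(\rho/12,\sqrt2\,\omega)$.
\end{lem}

\begin{proof}
By Lagrange interpolation, $\sum_\ell c_\ell P(\lambda_\ell)=P(-1)$ for every polynomial $P$ of degree at most $r$. Taking monomials shows that the derivatives of order less than $r$ match on the diagonal, so the continuation is $C^{r-1,1}$. Next take $P(\lambda)=T_r(2\lambda-1)$, where $T_r$ is the Chebyshev polynomial. The $c_\ell$ alternate in sign, so $\sum_\ell|c_\ell|=T_r(3)\le6^r$.

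The linear map $(u-v,u+v)\mapsto(u+\lambda_\ell v,u-\lambda_\ell v)$ replaces each coordinate by a convex combination of the two. It therefore maps $I_m^2$ into itself and does not increase the maximum norm. Hence $\|D^r\sK^\pm\|\le r!(6/\rho)^r\omega_m^2$ on $I_m^2$. Now apply Taylor's theorem at $(u,u)$. Since $v\le h_m/2\le\rho/12$, the continuation satisfies
\[
\|D^j\sK^\pm\|\le\omega_m^2\sum_{i=0}^{r-j}\frac{(i+j)!}{i!}\Bigl(\frac6\rho\Bigr)^{i+j}v^i
\le\frac{j!\,(6/\rho)^j\omega_m^2}{(1-6v/\rho)^{j+1}}\le2\,j!\Bigl(\frac{12}\rho\Bigr)^j\omega_m^2.\qedhere
\]
\end{proof}

\section{Panel rules and block matrices}\label{sec:rules}

A \emph{panel rule} $Q$ consists of nodes $0\le t_1<\dots<t_s\le1$, positive weights $\beta_i$ with sum one, and a real $s\times s$ matrix $(\alpha_{ij})$. For $n\ge0$ let
\[
Q^{[n]}(f)=\sum_{i_0,\dots,i_n=1}^s\beta_{i_0}\alpha_{i_0i_1}\cdots\alpha_{i_{n-1}i_n}f(t_{i_0},\dots,t_{i_n}),
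\]
and let $\Sigma_n$ be the simplex $\{1\ge\sigma_0\ge\dots\ge\sigma_n\ge0\}$. We say that $Q$ has \emph{order} $\nu$ if $Q^{[n]}(f)=\int_{\Sigma_n}f$ for every $n$ and every polynomial $f$ of total degree less than $\nu-n$. Such a rule also has every lower order. We put
\[
\Lambda=\max\Bigl\{1,\ \max_i\Bigl(\sum_j\alpha_{ij}^2/\beta_j\Bigr)^{1/2}\Bigr\}.
\]
By the Cauchy--Schwarz inequality, $\sum_j|\alpha_{ij}|\le\Lambda$.

The following lemma is a special case of the order theorem for collocation Runge--Kutta methods. The argument is due to Butcher~\cite{Butcher}; see also \cite[Section~II.7]{HNW}.

\begin{lem}\label{lem:order}
Suppose that the quadrature rule $(t_i,\beta_i)$ is exact on $[0,1]$ for polynomials of degree less than $\nu$, where $\nu\ge s$. Let $\varphi_j$ be the Lagrange basis polynomials of the nodes, and let
\begin{equation}\label{eq:alpha}
\alpha_{ij}=\int_0^{t_i}\varphi_j(t)\,dt.
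\end{equation}
Then $Q$ has order $\nu$.
\end{lem}

\begin{proof}
It suffices to treat $f=f_0(\sigma_0)\cdots f_n(\sigma_n)$ with $n+\sum_i\deg f_i<\nu$. We use induction on $n$. The case $n=0$ is the hypothesis, so let $n\ge1$.

If $\deg f_n<s$, then $\sum_j\alpha_{ij}f_n(t_j)=\int_0^{t_i}f_n$. So neither the sum nor the integral changes if we delete the last variable and multiply $f_{n-1}(\sigma)$ by $\int_0^\sigma f_n$.

If $\deg f_n\ge s$, then $\deg f_0+s<\nu$. Using exactness twice, we get
\[
\sum_i\beta_if_0(t_i)\alpha_{ij}=\int_0^1f_0(t)\int_0^t\varphi_j(u)\,du\,dt
=\int_0^1\varphi_j(u)\int_u^1f_0(t)\,dt\,du=\beta_j\int_{t_j}^1f_0.
\]
So we may delete the first variable and multiply $f_1(\sigma)$ by $\int_\sigma^1f_0$. In both cases $n$ decreases by one and the total degree increases by one.
\end{proof}

For the $s$-point Gauss rule, $\nu=2s$. The functions $\varphi_j/\sqrt{\beta_j}$ are then orthonormal, so $\Lambda=1$ by Bessel's inequality. For Simpson's rule, $\nu=4$, the rows of $(\alpha_{ij})$ are $(0,0,0)$, $(\frac5{24},\frac13,-\frac1{24})$ and $(\frac16,\frac23,\frac16)$, and again $\Lambda=1$.

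Given a mesh and a panel rule, let $x_{mi}=y_{m-1}+h_mt_i$ and $w_{mi}=h_m\beta_i$. There are $N=Ms$ nodes, where a node shared by two panels is counted twice. On $I_m\times I_{m'}$ put $\sS_{mm'}=\sK^+$ if $m>m'$ and $\sS_{mm'}=\sK^-$ if $m\le m'$. We define two $kN\times kN$ matrices by their $k\times k$ blocks,
\begin{align*}
\bB_{mi,m'j}&=\delta_{mm'}\,h_m\alpha_{ij}\,\sJ(x_{mi},x_{mj}),\\
\bA_{mi,m'j}&=w_{m'j}\,\sS_{mm'}(x_{mi},x_{m'j})+\bB_{mi,m'j}.
\end{align*}
Our approximation of $d_p$ is
\begin{equation}\label{eq:method}
d_{p,Q}(z)=\frac{\det_p(\bI+z\bA)}{\det_p(\bI+z\bB)},\qquad p=1,2.
\end{equation}
The denominator is a product of $M$ determinants of size $ks$.

For a continuous kernel, the uncorrected method of \cite{Bornemann,GZL} is $\det_p(\bI+z\bK_Q)$, where $\bK_Q$ has blocks $w_{m'j}\sK(x_{mi},x_{m'j})$. Merging repeated nodes does not affect this determinant. If $\sJ=0$, then \eqref{eq:method} reduces to it.

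\begin{rem}
For Simpson's rule and a continuous kernel the correction is very simple. One obtains $\bA$ from $\bK_Q$ by adding $\frac{h_m}{24}\sJ(x_{m2},x_{m1})$ to the block $(m2,m1)$ and subtracting $\frac{h_m}{24}\sJ(x_{m2},x_{m3})$ from the block $(m2,m3)$. The denominator is
\[
\prod_{m=1}^M\det\Bigl(\bI_k+\frac{z^2h_m^2}{36}\,\sJ(x_{m2},x_{m3})\,\sJ(x_{m3},x_{m2})\Bigr).
\]
\end{rem}

\section{Domain truncation error}\label{sec:trunc}

We first apply Lemma~\ref{lem:compare} to truncation alone, under the decay assumption of \cite[Theorem~5.1]{GZL}. Let $\cK_L$ be the compression of $\cK$ to $L^2([-L,L],\mathbb C^k)$.

\begin{thm}\label{thm:trunc}
Let $\sK$ be a measurable kernel on $\mathbb R^2$ with $|\sK_{ij}(x,y)|\le Ce^{-a(|x|+|y|)}$ for some $C,a>0$, and let $\zeta=kC|z|/a$. Then
\[
|{\det}_p(\cI+z\cK)-{\det}_p(\cI+z\cK_L)|\le\zeta(1+\zeta)\,e^{(1+\zeta)^2/2}\,e^{-2aL}
\]
for $p=2$. The same bound holds for $p=1$ if $\sK$ is continuous and $\cK$ is trace class.
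\end{thm}

\begin{rem}
The exponent $2a$ is sharp. For $\sK=e^{-a(|x|+|y|)}$ and $p=1$ the difference equals $ze^{-2aL}/a$.
\end{rem}

\begin{proof}
Let $\chi$ be multiplication by the indicator function of $\{|x|>L\}$. Then $\|z\cK\|_2\le\zeta$, while $\|z\chi\cK\|_2$ and $\|z\cK\chi\|_2$ are at most $\zeta e^{-aL}$. Apply Lemma~\ref{lem:compare} with $\cS=z\cK$, $\cV=0$, $\cP_0=\cI$ and $\cP_1=\cI-\chi$. The error for $p=2$ is
\[
|z^2\Tr(\chi\cK\cC\cK\chi)|\le\zeta^2e^{(1+\zeta^2)/2}e^{-2aL}.
\]
For $p=1$, the numbers $z\Tr\cK$ and $z\Tr\cK_L$ have modulus at most $\zeta$ and differ by at most $\zeta e^{-2aL}$. By Proposition~\ref{prop:det2}(3), the error is at most
\[
e^\zeta\bigl(\zeta e^{\zeta^2/2}+\zeta^2e^{(1+\zeta^2)/2}\bigr)e^{-2aL}.\qedhere
\]
\end{proof}

\section{Quadrature approximation and error}\label{sec:quad}

In this section we assume Hypotheses~\ref{hyp:branches} and~\ref{hyp:cont}, and $Q$ is a panel rule of order $r$. Let $\gamma=0$ if $\sJ$ vanishes on every $I_m^2$, and $\gamma=4\Lambda$ otherwise. We fix $z\in\mathbb C$ and require
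\begin{equation}\label{eq:small}
u_m:=\gamma|z|h_m\omega_m^2\le\tfrac12,\qquad 1\le m\le M.
\end{equation}
Put $\varepsilon_m=h_m/\rho+u_m$.

We begin with the error on a single panel $I_m$. Let $\theta=h_m/(2\rho)$. We say that a function $f$ on a power of $I_m$, with values in a normed space, has \emph{type} $(c,q)$ if there are polynomials $f_j$ of degree at most $j$, $0\le j<r$, such that
\[
\|f_j\|\le c\binom{j+q-1}j\theta^j,\qquad
\Bigl\|f-\sum_{j<\ell}f_j\Bigr\|\le c\binom{\ell+q-1}\ell\theta^\ell\quad(0\le\ell\le r)
\]
at every point. Type $(c,1)$ implies type $(c,2)$. By Taylor's theorem at the center of $I_m^2$, the function $\sK^-$ has type $(\omega_m^2,1)$ and $\sJ$ has type $(2\omega_m^2,1)$.

Suppose that $f$ and $g$ have types $(c,q)$ and $(c',q')$. Then their product under any bilinear map of norm at most one has type $(cc',q+q')$. Indeed, with $(fg)_j=\sum_{i\le j}f_ig_{j-i}$ we have
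\[
fg-\sum_{j<\ell}(fg)_j=\sum_{j<\ell}f_j\Bigl(g-\sum_{i<\ell-j}g_i\Bigr)+\Bigl(f-\sum_{j<\ell}f_j\Bigr)g,
\]
and the binomial coefficients combine as in $(1-\theta)^{-q}(1-\theta)^{-q'}=(1-\theta)^{-q-q'}$.

For a continuous function $\sW:I_m^2\to\mathbb C^{k\times k}$ and $n\ge0$, write $\xi_i=y_{m-1}+h_m\sigma_i$ and define
\begin{gather*}
G_n(\sigma_0,\dots,\sigma_n)=\Tr\bigl[\sJ(\xi_0,\xi_1)\cdots\sJ(\xi_{n-1},\xi_n)\sW(\xi_n,\xi_0)\bigr],\\
e_{m,n}(\sW)=h_m^{n+1}\Bigl(Q^{[n]}(G_n)-\int_{\Sigma_n}G_n\Bigr).
\end{gather*}

\begin{lem}\label{lem:local}
Let $\sW$ have type $(c,2)$, in the trace norm if $n=0$ and in the Frobenius norm if $n\ge1$. Then
\[
|z|^n|e_{m,n}(\sW)|\le2c\,h_m\,u_m^n\,(h_m/\rho)^{\max(r-n,0)}.
\]
The sum of the right-hand side over $n\ge0$ is at most $4c\,h_m\varepsilon_m^r$.
\end{lem}

\begin{proof}
Let $\ell=\max(r-n,0)$. The function $G_n$ has type $(c(2\omega_m^2)^n,n+2)$, and $\binom{\ell+n+1}\ell\le2^{\ell+n}$. So $G_n$ is within $c(4\omega_m^2)^n(h_m/\rho)^\ell$ of a polynomial of degree less than $\ell$, which is zero if $\ell=0$. The rule $Q^{[n]}$ is exact on that polynomial. On continuous functions, the functional $Q^{[n]}-\int_{\Sigma_n}$ has norm at most $\Lambda^n+1\le2\Lambda^n$. This proves the bound when $\gamma=4\Lambda$ or $n=0$. If $\gamma=0$, then $G_n=0$ for $n\ge1$. Finally, by \eqref{eq:small},
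\[
\sum_{n\ge0}u_m^n(h_m/\rho)^{\max(r-n,0)}\le\sum_{n<r}u_m^n(h_m/\rho)^{r-n}+2u_m^r\le2\varepsilon_m^r.\qedhere
\]
\end{proof}

The main theorem bounds the truncation and quadrature errors together.

\begin{thm}\label{thm:main}
Assume Hypotheses~\ref{hyp:branches} and~\ref{hyp:cont}, let $Q$ be a panel rule of order $r$, and let $z$ satisfy \eqref{eq:small}. Put $\zeta=|z|\Omega$ and
\[
\mathcal E=\Omega_{\rm out}+4\sum_{m=1}^M\omega_m^2\,h_m^{r+1}\bigl(\rho^{-1}+\gamma|z|\omega_m^2\bigr)^r.
\]
Then the denominator in \eqref{eq:method} is nonzero, and
\begin{equation}\label{eq:main}
|d_{p,Q}(z)-d_p(z)|\le C_p\,|z|\,e^{5\zeta+2\zeta^2}\,\mathcal E,\qquad p=1,2,
\end{equation}
where $C_2=1$ and $C_1=(1+\sqrt k)e^{\sqrt k\,\zeta}$.
\end{thm}

\begin{rem}
By Lemma~\ref{lem:reflect}, Hypothesis~\ref{hyp:cont} can always be arranged when $h_m\le\rho/6$, at the price of replacing $(\rho,\omega)$ by $(\rho/12,\sqrt2\,\omega)$. If $\sK$ is $C^{r-1,1}$ across the diagonal, we take $\sK^\pm=\sK$. Then $\gamma=0$, neither $z$ nor the mesh is restricted, and \eqref{eq:main} contains the rate of \cite[Theorem~6.3]{GZL}.
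\end{rem}

\begin{proof}
\emph{Step 1: a common Hilbert space.}
Let $I_0$ and $I_{M+1}$ be the parts of $X$ to the left and to the right of the mesh; they may be empty. Extend the definition of $\sS_{mm'}$ to these indices by using $\sK^+$ for $m>m'$, $\sK^-$ for $m<m'$, and $\sK$ itself for $m=m'\in\{0,M+1\}$.

Let $Y$ be the disjoint union of the intervals $I_0,\dots,I_{M+1}$ and the $N$ nodes. Let $\mu$ be Lebesgue measure on the intervals, with mass $w_{mi}$ at the node $(m,i)$. Each $\eta\in Y$ has an index $m(\eta)$ and a position $x(\eta)\in I_{m(\eta)}$. Put $\bar\omega(\eta)=\omega_{m(\eta)}$ if $1\le m(\eta)\le M$, and $\bar\omega(\eta)=\omega(x(\eta))$ otherwise. The integral of $\bar\omega^2$ over the intervals is $\Omega$, and its integral over the nodes is at most $\Omega$.

On $\sH=L^2(Y,\mu;\mathbb C^k)$, let $\cP_0$ and $\cP_1$ be the projections onto the functions supported on the intervals and on the nodes, respectively. Let $\cS$ be the integral operator with kernel $\sS_{m(\eta)m(\eta')}(x(\eta),x(\eta'))$. This kernel is bounded by $\bar\omega(\eta)\bar\omega(\eta')$.

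Let $\cV$ be the following block diagonal operator. It is zero on $I_0$ and $I_{M+1}$. On the panel $I_m$ it is the Volterra operator $f\mapsto\int_{y_{m-1}}^x\sJ(x,y)f(y)\,dy$. On the nodes with index $m$ it is the corresponding block of $\bB$. Then $\cP_0(\cS+\cV)\cP_0$ is $\cK$, and $\cP_1(\cS+\cV)\cP_1$ has matrix $\bA$. A Volterra operator with bounded kernel has no nonzero eigenvalues, so $\det_2(\cI+z\cP_0\cV)=1$. For the operators $z\cS$ and $z\cV$, the quotients in Lemma~\ref{lem:compare} are therefore $\delta_0=d_2(z)$ and $\delta_1=d_{2,Q}(z)$.

\emph{Step 2: the constants in Lemma~\ref{lem:compare}.}
With respect to $\mu$, the block of $\cV$ on the nodes with index $m$ has kernel $(\alpha_{ij}/\beta_j)\sJ(x_{mi},x_{mj})$. Hence both blocks of $z\cV$ with index $m$ have Hilbert--Schmidt norm at most $u_m/2\le1/4$. In particular $\|z\cV\|\le1/4$, and $\bI+z\bB$ is invertible.

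The operator $\cR=(\cI+z\cV)^{-1}$ has norm at most $4/3$, and each block of $\cR-\cI$ has Hilbert--Schmidt norm at most $1/3$. The matching diagonal block of $\cS$ has Hilbert--Schmidt norm at most $h_m\omega_m^2$. Therefore
\[
|z\Tr(\cP_i(\cR-\cI)\cS)|\le\tfrac13\zeta,\qquad \|z\cP_i\cR\cS\|_2\le\tfrac43\sqrt2\,\zeta.
\]
Lemma~\ref{lem:compare} now provides $\phi$ and $\cC$ with
\begin{equation}\label{eq:theta}
|\phi|\le\Theta,\qquad \|\cC\|\le\tfrac43\sqrt e\,\Theta,\qquad \Theta\le\exp\bigl(\tfrac13\zeta+\tfrac{16}9\zeta^2\bigr).
\end{equation}

\emph{Step 3: the kernel of $\cS\cC\cS$.}
For $1\le m\le M$ and $x,y\in I_m$, define $U(x):\sH\to\mathbb C^k$ and $\widetilde U(y):\mathbb C^k\to\sH$ by
\[
U(x)f=\int_Y\sS_{m\,m(\eta)}(x,x(\eta))f(\eta)\,d\mu(\eta),\qquad
(\widetilde U(y)v)(\eta)=\sS_{m(\eta)\,m}(x(\eta),y)\,v.
\]
For fixed $\eta$, each kernel here is a single branch. By Taylor's theorem it has type $(\omega_m\bar\omega(\eta),1)$ as a function of $x$, respectively $y$. We square the defining inequalities and integrate over $\eta$. This shows that $U$ and $\widetilde U$ have type $(\sqrt{2\Omega}\,\omega_m,1)$ in the Hilbert--Schmidt norm. Consequently
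\[
\sW_m(x,y)=U(x)\,\cC\,\widetilde U(y)
\]
has type $(2\Omega\|\cC\|\omega_m^2,2)$ in the trace norm, and so also in the Frobenius norm.

The diagonal block of $\cS\cC\cS$ on $I_m$ has kernel $\sW_m$. Its diagonal block on the nodes with index $m$ has kernel $\sW_m(x_{mi},x_{mj})$, with the same function $\sW_m$. Each of these blocks is a product of two Hilbert--Schmidt operators, so its trace is the integral of $\Tr\sW_m(x,x)$ with respect to $\mu$.

\emph{Step 4: the case $p=2$.}
We insert $\cR=\sum_n(-z\cV)^n$ in \eqref{eq:compare} and take the trace block by block. Suppose that an operator has kernel $\sW$ on both diagonal blocks with index $m$. Its product with $\cV^n$ then contributes $h_m^{n+1}\int_{\Sigma_n}G_n$ on $I_m$, and $h_m^{n+1}Q^{[n]}(G_n)$ on the nodes. Writing $\chi$ for the projection onto the functions supported on $I_0\cup I_{M+1}$, we obtain
\begin{align*}
d_{2,Q}(z)-d_2(z)={}&\phi z\sum_{m=1}^M\sum_{n\ge1}(-z)^ne_{m,n}(\sK^-)\\
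&-z^2\sum_{m=1}^M\sum_{n\ge0}(-z)^ne_{m,n}(\sW_m)+z^2\Tr(\chi\cS\cC\cS\chi).
\end{align*}
The last trace has modulus at most $\|\chi\cS\|_2\|\cC\|\|\cS\chi\|_2\le2\Omega\|\cC\|\Omega_{\rm out}$. Since $\mathcal E=\Omega_{\rm out}+4\sum_mh_m\omega_m^2\varepsilon_m^r$, Lemma~\ref{lem:local} and \eqref{eq:theta} give
\[
|d_{2,Q}(z)-d_2(z)|\le|z|\bigl(|\phi|+2\zeta\|\cC\|\bigr)\mathcal E\le|z|\bigl(1+\tfrac83\sqrt e\,\zeta\bigr)\Theta\,\mathcal E.
\]
As $\frac83\sqrt e+\frac13<5$, this proves \eqref{eq:main} for $p=2$.

\emph{Step 5: the case $p=1$.}
We have $d_{1,Q}=e^{z\tau_Q}d_{2,Q}$, where
\[
\tau_Q=\Tr(\bA-\bB)=\sum_{m,i}w_{mi}\Tr\sK^-(x_{mi},x_{mi}).
\]
The trace norm of a $k\times k$ matrix is at most $\sqrt k$ times its Frobenius norm. Hence $|\tau|$ and $|\tau_Q|$ are at most $\sqrt k\,\Omega$, and Lemma~\ref{lem:local} with $n=0$ gives $|\tau_Q-\tau|\le\sqrt k\,\mathcal E$. Since $|d_2(z)|\le e^{\zeta^2/2}$,
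\[
|d_{1,Q}(z)-d_1(z)|\le e^{\sqrt k\,\zeta}\Bigl(|d_{2,Q}(z)-d_2(z)|+\sqrt k\,|z|e^{\zeta^2/2}\mathcal E\Bigr).\qedhere
\]
\end{proof}

\begin{rem}
The denominator in \eqref{eq:method} cannot be omitted. Take $\sK=\frac12\operatorname{sgn}(x-y)$ on $[0,1]$, for which $d_2(z)=\cosh(z/2)$. Use Simpson's rule with $M$ panels of length $h=1/M$, and let $P(w)=\det(\bI+w\alpha)=1+w/2+w^2/12$. The matrix $\bA$ is a rank-one perturbation of a block triangular matrix with the same diagonal blocks as $\bB$. Forward substitution gives
\[
d_{2,Q}(z)=\frac{e^{z/2}}2\Bigl(1+\frac{P(-zh)^M}{P(zh)^M}\Bigr)=\cosh\frac z2+\frac{z^5e^{-z/2}}{1440}h^4+o(h^4).
\]
On the other hand,
\[
{\det}_2(\bI+z\bB)=e^{-z/2}P(zh)^M=1-\frac{z^2h}{24}+O(h^2).
\]
So the numerator alone converges only at first order.
\end{rem}

\section{Optimal rates on the real line}\label{sec:opt}

Fix $C,a,\rho>0$ and $k$. Let $\fF_r$ be the class of kernels on $\mathbb R^2$ that satisfy Hypothesis~\ref{hyp:branches} with $\omega(x)^2=Ce^{-2a|x|}$, and let $\fF_\infty=\bigcap_r\fF_r$. The branches of the kernels in $\fF_\infty$ are uniformly analytic. Conversely, let $F$ be holomorphic and bounded by $B$ on the complex polydisc of radius $2\rho$ about a point. Then Cauchy's estimates give, at that point,
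\begin{equation}\label{eq:cauchy}
\|D^jF\|\le(j+1)\,j!\,(2\rho)^{-j}B\le j!\,\rho^{-j}B.
\end{equation}

\begin{thm}\label{thm:upper}
Let $1\le r\le\infty$ and $z_0>0$. There are $c_1,c_2>0$ such that for every large $N$ some mesh and panel rule with at most $N$ nodes satisfy
\[
|d_{p,Q}(z)-d_p(z)|\le
\begin{cases}c_1N^{-r},&r<\infty,\\ c_1e^{-c_2\sqrt N},&r=\infty,\end{cases}
\]
for all $\sK\in\fF_r$, $|z|\le z_0$ and $p=1,2$. The computation uses $O(N^2)$ values of the branches $\sK^\pm$ on $\Delta_\pm$. For finite $r$, any fixed panel rule of order $r$ may be used.
\end{thm}

\begin{proof}
Define $h_*$ by $h_*(12/\rho+8\Lambda z_0C)=1/2$, and consider meshes of $[-L,L]$ with all $h_m\le h_*$. We continue the branches by Lemma~\ref{lem:reflect}. For the parameters $(\rho/12,\sqrt2\,\omega)$, condition \eqref{eq:small} holds, $\varepsilon_m\le h_m/(2h_*)$, and $\Omega\le2Ce^{2ah_*}/a$. By Theorem~\ref{thm:main}, for finite $r$ the error is at most
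\begin{equation}\label{eq:total}
c\Bigl(e^{-2aL}+\sum_mh_m\omega_m^2\bigl(h_m/(2h_*)\bigr)^r\Bigr),
\end{equation}
where $c$ depends only on $C,a,\rho,k,z_0$ and $\Lambda$.

Let $r<\infty$, $b=(r+1)/(2a)$ and $j_0=\lceil b/h_*\rceil$. For $q>j_0$ take the mesh points $\pm b\log(q/j)$, $j_0\le j\le q$. A panel between the points with indices $j$ and $j+1$ has $h_m\le b/j\le h_*$ and $\omega_m^2=C((j+1)/q)^{r+1}$. Hence $h_m^{r+1}\omega_m^2\le C(2b/q)^{r+1}$. There are fewer than $2q$ panels, and $e^{-2aL}=(j_0/q)^{r+1}$. So \eqref{eq:total} is $O(q^{-r})$, and we take $q=\lfloor N/(2s)\rfloor$.

For $\fF_\infty$ take the Gauss rule with $s=\lfloor\sqrt{N/2}\rfloor$ nodes, and $2s$ panels of length $h_*$. Here $\Lambda=1$, so $h_*$ and $c$ do not depend on $s$. Then \eqref{eq:total} with $r=2s$ is $O(e^{-2ah_*s}+4^{-s})$.

In both cases the continuation requires at most $Ms^2(r+1)=O(N^2)$ additional values, where $r=2s$ in the second case.
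\end{proof}

\begin{rem}
Let $X$ be compact, and let Hypothesis~\ref{hyp:branches} hold for every $r$ with fixed $\rho$ and $\omega$. Gauss rules on one fixed mesh of $X$ with small enough panels then give the error $O(4^{-s})$, which is exponentially small in $N$.
\end{rem}

We now show that the rates in Theorem~\ref{thm:upper} cannot be improved. For finite $r$ we reduce the problem to integration in two variables and use Bakhvalov's bump function argument; see \cite{Novak}.

\begin{thm}\label{thm:lower}
Let $1\le r\le\infty$, $z\ne0$ and $p\in\{1,2\}$. There are $c_3,c_4>0$ with the following property. Suppose that a deterministic algorithm approximates $d_p(z)$ from at most $n\ge1$ values of the branches, at points that may be chosen adaptively. Then for some smooth kernel of finite rank in $\fF_r$ its error is at least $c_3n^{-r/2}$ if $r<\infty$, and at least $c_3e^{-c_4n^{1/4}}$ if $r=\infty$.
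\end{thm}

\begin{proof}
We may take $k=1$. It suffices to find two kernels that give the algorithm the same data and whose determinants differ by twice the stated amount. All our kernels will have trace zero, so that $d_1=d_2$.

Let $r<\infty$. Choose $\psi\in C_c^\infty(-\frac12,\frac32)$ equal to one on $[0,1]$, and a nonzero $\varphi\ge0$ in $C_c^\infty(0,1)$. Run the algorithm on $\sK_0(x,y)=\epsilon\psi(x-2)\psi(y)$. Divide $[0,1]\times[2,3]$ into $q^2$ equal squares, where $q=\lceil\sqrt{2n}\rceil$. At least half of them have no sample point in their interior. On each of these place a translate of $\epsilon q^{-r}\varphi(qx)\varphi(qy)$, and let $f$ be the sum.

For a small $\epsilon>0$ independent of $n$, both $\sK_0$ and $\sK_0+f$ lie in $\fF_r$, and they give the same data. The operator $\mathcal F$ with kernel $f$ satisfies $\mathcal F^2=0$. The formula for the determinant of a rank-one perturbation therefore gives
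\[
{\det}_1(\cI+z\cK_0)=1,\qquad {\det}_1(\cI+z\cK_0+z\mathcal F)=1-z^2\epsilon\iint f.
\]
Since $\iint f\ge\frac12\epsilon q^{-r}(\int\varphi)^2$, the first bound follows.

Let $r=\infty$, and run the algorithm on the zero kernel. Let $q$ be the least positive integer with $q^4>2(n+1)$. Consider
\[
f(x,y)=e^{-(x^2+y^2)/q}\sum_{j,\ell=1}^{q^2}b_{j\ell}\cos\frac{jx}q\cos\frac{\ell y}q
\]
with $(b_{j\ell})$ real and symmetric. These matrices form a space of dimension greater than $n+1$. So we can arrange that $\sum b_{j\ell}^2=1$, that $f$ vanishes at all sample points, and that $\int f(x,x)\,dx=0$. Orthogonality of the cosines on $[-\pi q,\pi q]$ gives
\[
\|f\|_{L^2}^2\ge(\pi q)^2e^{-4\pi^2q}.
\]

For $|\operatorname{Im}\xi|\le2\rho$ and $j\le q^2$ we have
\[
|\cos(j\xi/q)|\le e^{2\rho q},\qquad |e^{-\xi^2/q}|\le e^{4\rho^2+a^2q/4}e^{-a|\operatorname{Re}\xi|}.
\]
Also $\sum|b_{j\ell}|\le q^2$. By \eqref{eq:cauchy} there is a $c>0$, independent of $q$, such that $\eta f\in\fF_\infty$ for all complex $\eta$ with $|\eta|\le e^{-cq}$. These kernels give the same data as the zero kernel. The coefficient of $\eta^2$ in the entire function $\det_1(\cI+z\eta\mathcal F)$ is $-\frac12z^2\|f\|_{L^2}^2$. By Cauchy's estimate, some $\eta$ with $|\eta|=e^{-cq}$ satisfies
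\[
|{\det}_1(\cI+z\eta\mathcal F)-1|\ge\tfrac12|z|^2e^{-(2c+4\pi^2)q}.
\]
Since $q=O(n^{1/4})$, the second bound follows.
\end{proof}

\section{The error of the uncorrected rule}\label{sec:plain}

In this section $\sK$ is continuous. Theorem~\ref{thm:main} then also applies to the uncorrected matrix $\bK_Q$. Take any rule with positive weights that is exact for linear functions. Let $\alpha_{ij}$ be $\beta_j$, $\beta_j/2$ or $0$ according as $j<i$, $j=i$ or $j>i$. Then $\sum_{i,j}\beta_i\alpha_{ij}=1/2$, so this panel rule has order two, and $\Lambda=1$. As $\sJ(x,x)=0$, we have $\bA=\bK_Q$, and $\bB$ is nilpotent. Hence, under the hypotheses of Theorem~\ref{thm:main} with $r=2$, the bound \eqref{eq:main} holds for $\det_p(\bI+z\bK_Q)$.

The next theorem shows that second order is in general the exact rate, and that convergence is faster where the null space has dimension at least two.

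\begin{thm}\label{thm:plain}
Let $\sK$ be continuous and satisfy Hypothesis~\ref{hyp:branches} with $r=3$. Fix $z$, and fix a quadrature rule as in Lemma~\ref{lem:order} with $\nu\ge3$. Let all panels have length $h$.
\begin{enumerate}
\item Suppose that $X$ is compact and covered by the mesh, and that $d_2(z)\ne0$. Let $\sG$ be the continuous kernel of $\cK(\cI+z\cK)^{-1}$, and put $\Gamma(x)=(\partial_x\sK^+-\partial_x\sK^-)(x,x)$. Then, as $h\to0$,
\[
{\det}_p(\bI+z\bK_Q)=d_p(z)\Bigl(1+\kappa z^2h^2\int_X\Tr\bigl(\Gamma(x)\sG(x,x)\bigr)dx+o(h^2)\Bigr).
\]
Here $\kappa=\int_0^1(H(t)-t)^2dt>0$ with $H(t)=\sum_{t_i\le t}\beta_i$. For Simpson's rule, $\kappa=1/36$.
\item Suppose that $\sK\in\fF_3$, that the mesh covers $[-L,L]$, and that $\dim\ker(\cI+z\cK)\ge g\ge1$. Then, as $h\to0$ and $L\to\infty$,
\[
{\det}_p(\bI+z\bK_Q)=O\bigl((h^2+e^{-2aL})^g\bigr).
\]
\end{enumerate}
\end{thm}

\begin{rem}
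For the Green's kernel $\min(x,y)-xy$ on $[0,1]$ we have $\Gamma=-1$ and $d_1(z)=\sinh\sqrt z/\sqrt z$. The leading error in (1) for $p=1$ is then $-\kappa z^2d_1'(z)h^2$. Since $\kappa>0$, a rule of higher order does not remove it.
\end{rem}

\begin{proof}
(1) Form $\bA$ and $\bB$ from \eqref{eq:alpha} and Lemma~\ref{lem:reflect}. The matrix $\bE=\bA-\bK_Q$ is block diagonal, with
\[
\bE_{mi,mj}=h(\alpha_{ij}-\beta_j\mathbf 1_{j<i})\,\sJ(x_{mi},x_{mj}).
\]
Since $\sJ(x,x)=0$, we have $\Tr\bE=\Tr\bB=0$ and
\[
\sJ(x_{mi},x_{mj})=h(t_i-t_j)\Gamma(y_m)+O(h^2).
\]
Each of $\bE$ and $\bB$ has $O(1/h)$ nonzero entries, so $\|\bE\|_2^2$ and $\|\bB\|_2^2$ are $O(h^3)$. Hence $\det_p(\bI+z\bB)=1+O(h^3)$. Theorem~\ref{thm:main} then gives $\det_p(\bI+z\bA)=d_p(z)+O(h^3)$.

Form $\bG_Q$ from $\sG$ in the same way as $\bK_Q$ from $\sK$. In the identity
\[
\sK(x,y)-\sG(x,y)=z\int_X\sK(x,u)\sG(u,y)\,du
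\]
the integrand is uniformly continuous, so its quadrature sums converge uniformly in $(x,y)$. The entries of $(\bI+z\bK_Q)(\bI-z\bG_Q)-\bI$ are therefore uniformly $o(h)$. By a Neumann series, the same holds for $(\bI+z\bK_Q)^{-1}-(\bI-z\bG_Q)$. In particular the inverse is uniformly bounded. By Proposition~\ref{prop:det2}(1),
\[
\frac{\det_p(\bI+z\bA)}{\det_p(\bI+z\bK_Q)}=\det\bigl(\bI+z(\bI+z\bK_Q)^{-1}\bE\bigr)=1-z^2\Tr(\bE\bG_Q)+o(h^2).
\]

The formula for $\bE$ shows that $\Tr(\bE\bG_Q)=\kappa'h^2\int_X\Tr(\Gamma(x)\sG(x,x))\,dx+o(h^2)$, where
\[
\kappa'=\sum_{i,j}\beta_i\alpha_{ij}(t_i-t_j)-\sum_{j<i}\beta_i\beta_j(t_i-t_j)=\frac16-\int_0^1H(1-H)\,dt.
\]
The first sum was evaluated by Lemma~\ref{lem:order}. Exactness for quadratics gives $\int_0^1H\,dt=\frac12$ and $\int_0^1tH\,dt=\frac13$. Hence $\kappa'=\int_0^1H^2dt-\frac13=\kappa$, which proves (1).

(2) Below, $c$ denotes constants independent of $h$ and $L$. Let $f$ be a unit vector in $\ker(\cI+z\cK)$. We differentiate $f=-z\cK f$ twice, splitting the integral at $y=x$. This gives
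\[
f'=-z\int\partial_x\sK\,f\,dy,\qquad f''=-z\Gamma f-z\int\partial_x^2\sK\,f\,dy,
\]
with $\Gamma$ defined as in (1). Hence $|f|+|f'|+|f''|\le c\,\omega$. For each $x$, the function $y\mapsto\sK(x,y)f(y)$ is therefore Lipschitz, and its derivative has total variation at most $c\,\omega(x)$.

The rule has positive weights and is exact for linear functions. So its error on a panel is at most $2h^2$ times the variation of the derivative on that panel. Let $\mathbf f$ be the vector of nodal values of $f$. Adding the integral over $|y|>L$, we find that the component of $(\bI+z\bK_Q)\mathbf f$ at a node $x$ has modulus at most $c\,\omega(x)(h^2+e^{-2aL})$.

Equip $\mathbb C^{kN}$ with the inner product defined by the weights $w_{mi}$. Then $\|\mathbf f\|\to1$ uniformly in $f$, and $\|(\bI+z\bK_Q)\mathbf f\|\le c(h^2+e^{-2aL})$. Let $s_1\le s_2\le\cdots$ be the singular values of $\bI+z\bK_Q$. The min-max principle gives $s_g\le c(h^2+e^{-2aL})$. Moreover,
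\[
\prod_{j>g}s_j^2\le\exp\sum_{j>g}(s_j^2-1)\le\exp\bigl(g+2|z\Tr\bK_Q|+\|z\bK_Q\|_2^2\bigr).
\]
Both $|\Tr\bK_Q|\le\sqrt k\,\Omega$ and $\|\bK_Q\|_2\le\Omega$ remain bounded. Since $|\det(\bI+z\bK_Q)|=\prod_js_j$, the result follows for $p=1$ and $p=2$.
\end{proof}

\section{Application to Birman--Schwinger operators}\label{sec:BS}

For the hyperbolic secant solution of the nonlinear Schr\"odinger equation, the Birman--Schwinger kernel in \cite[Section~7]{GZL} has the form
\[
\sK(x,y;\lambda)=\operatorname{sech}(x)\operatorname{sech}(y)\,\mathsf L(-|x-y|;\lambda).
\]
The entries of $\mathsf L(w;\lambda)$ are fixed linear combinations of $e^{\mu_\pm w}/\mu_\pm$, where $\mu_\pm=\sqrt{1\pm2i\lambda}$. The operator $\cK(\lambda)$ is trace class, and $\det_1(\cI+\cK(\lambda))$ is the Evans function \cite{GZL,GZL2}.

Let $\lambda$ range over a compact set on which $\operatorname{Re}\mu_\pm>0$. Each branch is holomorphic on the polydisc of radius one about every point $(x,y)$ of its half-plane, and is bounded there by $Ce^{-|x|-|y|}$. By \eqref{eq:cauchy}, these kernels lie in a single class $\fF_\infty$, with $a=1$ and $\rho=1/2$. Theorem~\ref{thm:upper} therefore applies uniformly in $\lambda$. The quotient \eqref{eq:method} approximates the Evans function with total error $O(N^{-4})$ for Simpson's rule on a graded mesh, and with total error $O(e^{-c\sqrt N})$ for Gauss rules.

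For comparison, the total bound in \cite[Section~7]{GZL} has the form $c\,e^{-aL}+c'\Phi(c''L)h$, where
\[
\Phi(t)=\sum_{n\ge1}\frac{n^{(n+2)/2}}{n!}t^n\ge(e^{t^2}-1)^{1/2}.
\]
As $h\ge L/N$, that bound is small only if $L=O(\sqrt{\log N})$. It therefore decays more slowly than every power of $N$.

Finally, the convergence tests in \cite{GZL} were made at $\lambda=0$. There the translation and phase symmetries give two independent null vectors of the linearized operator. By the Birman--Schwinger principle, $\dim\ker(\cI+\cK(0))\ge2$. Theorem~\ref{thm:plain}(2) then bounds the error of the uncorrected rule by $O(h^4+e^{-4L})$. This accounts for the fourth-order convergence reported there.

\end{document}
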